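\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf BACKSTEPPING WITHOUT KERNEL DISCONTINUITIES:\\ GAIN-ONLY NEURAL OPERATORS FOR COUPLED PDES WITH CROSSING SPEEDS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural operators can replace the computation of a backstepping gain when the gain is continuous and depends continuously on the plant. For coupled systems the standard designs fail on both counts: their kernels have jumps, and they blow up as two characteristic speeds approach each other. We give a design with neither defect. For linear $n+m$ hyperbolic systems with nonvanishing $C^{1,1}$ speeds, Lipschitz couplings and $m$ controls at one end, we construct a Volterra kernel that is Lipschitz on the whole triangle and Lipschitz in the plant. Speeds of the same sign may cross or coincide on arbitrary sets. The exact gain stabilizes in a finite time $T$, which is the classical minimum time when the speeds are ordered. A gain error $\epsilon$ leaves the decay rate $T^{-1}\ln(1/\epsilon)-O(1)$, so one DeepONet stabilizes, at any prescribed rate, all plants that obey given bounds. The kernel equations are quadratic, and we solve them globally by a reflection that makes the quadratic term almost conserve energy. The same estimate gives finite-time stabilization, with an $L^2$ gain, when the speeds are replaced by Lipschitz positive definite matrices. We also obtain Lipschitz kernels and a Lipschitz gain operator for coupled reaction-advection-diffusion systems with diagonal diffusion and Dirichlet actuation.

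\medskip\noindent{\bf Keywords}\quad PDE backstepping, coupled hyperbolic systems, crossing characteristics, finite-time stabilization, coupled parabolic systems, neural operators

\noindent{\bf MR Subject Classification}\quad 35L50, 35Q93, 93C20, 93D15
\end{abstract}

\section{Introduction}

\subsection{Learned gains for coupled PDEs}
A backstepping gain has to be recomputed whenever the coefficients of the plant change. Bhan, Shi and Krstic \cite{BSK,KBS} proposed to learn the map from coefficients to kernels with a DeepONet \cite{CC,Lu}. Vazquez and Krstic \cite{VK} showed that it is enough to learn the gain. They keep the exact kernel in the analysis, so that the approximation error enters only a boundary condition of the target system. Recent work treats gain scheduling for $2\times2$ systems \cite{ZAEY} and a Fredholm design for the Kuramoto--Sivashinsky equation \cite{BKS}. Such results need an exact design that is continuous in the plant.

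The conclusion of \cite{VK} names coupled hyperbolic and parabolic systems as the next target. It identifies discontinuous kernels as a basic obstacle, and suggests that they may have to be cut into pieces that are learned separately. The jumps come from the condition
\begin{equation}\label{classical}
\big(\mu_i(x)-\mu_j(x)\big)K_{ij}(x,x)=-\sigma_{ij}(x),
\end{equation}
which the standard designs impose on off-diagonal entries. Here $\mu_i,\mu_j$ are speeds in the same direction and $\sigma_{ij}$ is a coupling coefficient. In general (\ref{classical}) conflicts at the origin with the condition imposed on $K_{ij}(x,0)$.

Condition (\ref{classical}) causes a second problem, which partitioning does not cure. A neural operator should serve a class of plants described by bounds on the coefficients. Such a class contains plants whose speeds are close, cross, or coincide on an interval. The solution of (\ref{classical}) is unbounded over the class, and for some of its members it does not exist.

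\subsection{Contributions}
We show that both problems can be removed by changing the design. In all hyperbolic results the speeds are bounded away from zero, and every component entering at $x=1$ is actuated.
\begin{enumerate}
\item For diagonal $C^{1,1}$ speeds and Lipschitz couplings, with no ordering or separation of the speeds, there is a Volterra backstepping kernel that is Lipschitz on the triangle and Lipschitz in the plant (Theorem~\ref{th-kernel}).
\item Its gain brings the state to zero in the time $T$ that the slowest signals need to travel across the domain and back. A single DeepONet gives any prescribed decay rate for the whole class (Theorems~\ref{th-approx} and~\ref{th-stab}).
\item Finite-time stabilization in time $T$ holds for symmetric hyperbolic systems with Lipschitz principal part and bounded measurable couplings (Theorem~\ref{th-sym}). In this generality we obtain an $L^2$ gain and claim no continuity.
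\item Coupled reaction-advection-diffusion systems with diagonal $C^{1,1}$ diffusion, Lipschitz lower-order coefficients and Dirichlet conditions also have Lipschitz kernels and a Lipschitz gain operator. Learned gains stabilize them in $L^2$ at any rate (Theorems~\ref{th-par} and~\ref{th-parstab}).
\end{enumerate}

The method is to drop (\ref{classical}) altogether. If $M$ is the matrix of actuated speeds and $K^v$ the corresponding block of the kernel, the target system then acquires the coupling $\Omega(x)=[M(x),K^v(x,x)]$. This is harmless for finite-time stability, since it only couples waves that travel in the same direction. However, the kernel equations now contain the quadratic term $\Omega K$, and their solution might blow up before $x=1$.

Suppose that $K^v(x,x)$ is symmetric. Then $\Omega$ is skew-symmetric, so the quadratic term conserves energy, and no energy flows through the diagonal. Symmetry can be enforced by reflecting the problem onto the square $[0,1]^2$. There the diagonal is no longer a boundary, and it does not matter in which direction a characteristic crosses it. Exact reflection gives discontinuous data, so we modify it in a thin layer and show that the resulting loss of symmetry is small.

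\subsection{Comparison with earlier designs}
General $n+m$ systems were stabilized by backstepping in \cite{HDVK,HVDK}. The minimum time was reached by Auriol and Di Meglio \cite{AD} for constant coefficients and by Coron, Hu and Olive \cite{CHO} for variable ones. Time-dependent coefficients are treated in \cite{CHOS}, and shorter times under conditions on the boundary matrix in \cite{CN}. These designs order the speeds. In the controllability theory of \cite{Rus,HO} it is likewise assumed that speeds which agree at one point agree everywhere. We know of no earlier finite-time boundary feedback for general couplings and arbitrarily crossing speeds, and of no earlier general $n+m$ design with a continuous kernel.

The closest work is \cite{AD}, from which we take the idea of a target coupling determined by the trace of the kernel. There the coupling is triangular, which makes the kernel equations a cascade of linear problems but retains half of the conditions (\ref{classical}). Our replacement of triangularity by skew-symmetry was suggested by the all-pass factorization of linear systems theory. The estimates use the energy method of Friedrichs \cite{Fri}. Kernels on the square also occur in \cite{CHO}, as Fredholm kernels; in our case the square is only an auxiliary domain. The treatment of gain errors follows \cite{VK}, with exponential weights as in \cite{CAB}.

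For coupled parabolic systems, the designs of \cite{VK17,DK} are carried out for distinct diffusion coefficients and give piecewise regular kernels. That parabolic kernel equations can be reduced to hyperbolic ones was discovered in \cite{VK17}. We use an operator version of that reduction to transfer the regularity of the kernel and of the gain operator.

\subsection{Computing the training data}
The kernel is the uniform limit of the successive approximations (\ref{iteration}), which converge at a factorial rate. Each step consists of integrations along characteristics. The iteration is the same for every plant in the class: it does not sort the speeds, locate their crossings, or track jumps. Our constants are conservative, and we give no bound on the size of the network.

\subsection{Organization}
Section~\ref{sec-hyp} treats hyperbolic systems in diagonal form and contains the main construction. Section~\ref{sec-sym} passes to symmetric hyperbolic systems, and Section~\ref{sec-par} to parabolic systems. Section~\ref{sec-concl} lists some remaining questions.

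\section{Hyperbolic $n+m$ systems with unordered speeds}\label{sec-hyp}
The plant has state $z=(u,v)$, with $u\in\R^n$ and $v\in\R^m$, and reads
\begin{align}
z_t&=\mathcal Az:=A(x)z_x+\Sigma(x)z+\int_0^xF(x,y)z(y,t)\,dy,\qquad A=\begin{pmatrix}-\Lambda&0\\0&M\end{pmatrix},\label{plant}\\
u(0,t)&=Qv(0,t),\qquad v(1,t)=U(t),\label{plantbc}
\end{align}
for $x\in[0,1]$ and $t>0$. We write $(\Sigma^{vu},\Sigma^{vv})$ and $F^v$ for the last $m$ rows of $\Sigma$ and $F$. Matrices carry the inner product $\ip XY=\operatorname{tr}(X^\top Y)$ and its norm $|\cdot|$, and $[X,Y]=XY-YX$. We put $\T_a=\{0\le\xi\le x\le a\}$ and $\T=\T_1$.

Fix $B\ge1$. We use two classes of plants $p=(A,\Sigma,F,Q)$.
\begin{itemize}
\item $\mathcal R_B$: the matrices $\Lambda(x),M(x)$ are symmetric with eigenvalues at least $1/B$, and $\|A\|_{W^{1,\infty}}$, $\|\Sigma\|_\infty$, $\|F\|_\infty$, $|Q|$ are at most $B$.
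\item $\mathcal P_B\subset\mathcal R_B$: in addition, $\Lambda=\operatorname{diag}(\lambda_j)$ and $M=\operatorname{diag}(\mu_i)$, and $\|A\|_{W^{2,\infty}}$, $\|\Sigma\|_{W^{1,\infty}}$, $\|F\|_{W^{1,\infty}(\T)}$ are at most $B$.
\end{itemize}
By the Arzel\`a--Ascoli theorem, $\mathcal P_B$ is compact for the norm
\[
\|p\|=\|A\|_{C^1}+\|\Sigma\|_\infty+\|F\|_\infty+|Q|.
\]
Let $\lambda_*(x)$ and $\mu_*(x)$ be the smallest eigenvalues of $\Lambda(x)$ and $M(x)$, and set
\begin{equation}\label{time}
T=T(p)=\int_0^1\Big(\frac1{\lambda_*(x)}+\frac1{\mu_*(x)}\Big)dx\le2B.
\end{equation}
For ordered speeds this is the time obtained in \cite{AD,CHO}. In Sections~\ref{sec-hyp} and~\ref{sec-sym}, $C$ denotes constants that depend only on $B,n,m$. Any further dependence is shown by a subscript.

\subsection{Backstepping design for unordered speeds}
We transform only the actuated state, with a kernel $K=(K^u,K^v)$ of size $m\times(n+m)$:
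\begin{equation}\label{transf}
\beta=\mathcal Vz:=v-\int_0^xK(x,\xi)z(\xi)\,d\xi .
\end{equation}
Define
\begin{equation}\label{Omega}
\Omega(x)=[M(x),K^v(x,x)],\qquad W=\Sigma^{vv}+\Omega .
\end{equation}
The kernel equations are
\begin{align}
M(x)K_x+K_\xi A(\xi)&=H[K],\label{k1}\\
M(x)K^u(x,x)+K^u(x,x)\Lambda(x)&=-\Sigma^{vu}(x),\label{k2}\\
K^v(x,0)M(0)&=K^u(x,0)\Lambda(0)Q,\label{k3}
\end{align}
where (\ref{k1}) is understood almost everywhere and
\begin{equation}\label{H}
H[K]=K\big(\Sigma(\xi)-A'(\xi)\big)-\Sigma^{vv}(x)K-\Omega(x)K-F^v(x,\xi)+\int_\xi^xK(x,y)F(y,\xi)\,dy .
\end{equation}
No condition is placed on $K^v(x,x)$, so these equations leave some freedom.

Let $K$ be Lipschitz and $z\in H^1$. Integration by parts gives
\begin{align*}
\mathcal V\mathcal Az-(M\partial_x+W)\mathcal Vz={}&\big(\Sigma^{vu}+MK^u(x,x)+K^u(x,x)\Lambda\big)u+\big(\Sigma^{vv}+\Omega-W\big)v\\
&+K(x,0)A(0)z(0)+\int_0^x\big(M(x)K_x+K_\xi A(\xi)-H[K]\big)z(\xi)\,d\xi .
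\end{align*}
Hence every Lipschitz solution of (\ref{k1})--(\ref{k3}) satisfies
\begin{equation}\label{intertwine}
\mathcal V\mathcal Az=(M\partial_x+W)\mathcal Vz\qquad\text{for all }z\in H^1\text{ with }u(0)=Qv(0).
\end{equation}
With the gain $K_1(\xi)=K(1,\xi)$, the target system for $\beta$ is therefore
\begin{equation}\label{target}
\beta_t=M(x)\beta_x+W(x)\beta,\qquad\beta(1,t)=U(t)-\int_0^1K_1(\xi)z(\xi,t)\,d\xi .
\end{equation}

\subsection{Kernel bounds}
We measure the failure of $\Omega$ to be skew-symmetric by
\begin{equation}\label{Theta}
\Omega_s=\tfrac12(\Omega+\Omega^\top),\qquad\Theta(a)=\int_0^a\Big(|\Omega_s(x)|^2+|\Omega_s(x)|\,|K^v(x,x)|\Big)dx .
\end{equation}
The kernel will be bounded in $L^2$ as long as $\Theta\le1$. The proof uses two multipliers.

\begin{lemma}\label{lem-id}
Let $p\in\mathcal R_B$, and let $S$ be $M$ or $-\Lambda$. For a Lipschitz matrix function $Y$ on $\T_a$ put
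\[
f=M(x)Y_x+Y_\xi S(\xi),\qquad\mathcal CY=M(x)Y-YS(\xi).
\]
Then for $J=I$ and for $J=\mathcal C$, and for almost every $x\in(0,a)$,
\begin{equation}\label{identity}
\frac d{dx}\int_0^x\ip{JY}{M(x)Y}\,d\xi=\ip{JY}{\mathcal CY}\Big|_{\xi=x}+\ip{JY}{YS(0)}\Big|_{\xi=0}+2\int_0^x\ip{JY}f\,d\xi+r(x),
\end{equation}
where $|r(x)|\le C\int_0^x|Y|^2d\xi$.
\end{lemma}

\begin{proof}
Left multiplication by $M(x)$ and right multiplication by $S(\xi)$ are commuting symmetric operators on matrices. Their products with $J$ are therefore symmetric, and they are Lipschitz in $(x,\xi)$. It follows that
\[
\big|\partial_x\ip{JY}{M(x)Y}+\partial_\xi\ip{JY}{YS(\xi)}-2\ip{JY}f\big|\le C|Y|^2 .
\]
Integrate over $0<\xi<x$. The moving endpoint contributes $\ip{JY}{MY}$ at $\xi=x$, and the $\xi$-derivative contributes $-\ip{JY}{YS}$ there. Their sum is $\ip{JY}{\mathcal CY}$.
\end{proof}

\begin{lemma}\label{lem-energy}
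Let $p\in\mathcal R_B$, and let $K$ be a Lipschitz solution of (\ref{k1})--(\ref{k3}) on $\T_a$ with $\Theta(a)\le1$. Then
\begin{equation}\label{apriori}
\sup_{0\le x\le a}\int_0^x|K(x,\xi)|^2d\xi+\int_0^a|\Omega(x)|^2dx\le C .
\end{equation}
\end{lemma}

\begin{proof}
Apply (\ref{identity}) with $J=I$ to $(Y,S)=(K^u,-\Lambda)$ and to $(Y,S)=(K^v,M)$.

Consider first the terms at $\xi=x$. By (\ref{k2}) we have $\frac2B|K^u|^2\le\ip{K^u}{\mathcal CK^u}=-\ip{K^u}{\Sigma^{vu}}$ there, so the term for $K^u$ is at most $C$. For $X=K^v(x,x)$ we have $\ip X{\Omega^\top}=\operatorname{tr}(MX^2-XMX)=0$. The term for $K^v$ is thus
\[
\ip X\Omega=2\ip X{\Omega_s}.
\]
At $\xi=0$, the term for $K^u$ is at most $-|K^u(x,0)|^2/B$. By (\ref{k3}), the term for $K^v$ is at most $C|K^u(x,0)|^2$. In the source (\ref{H}), the only nonlinear term contributes $\ip Y{\Omega Y}=\ip Y{\Omega_sY}$ for $Y=K^u$ and $Y=K^v$.

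Consequently, for a large constant $\kappa=\kappa(B,n,m)$, the energy
\[
E(x)=\int_0^x\big(\kappa\ip{K^u}{M(x)K^u}+\ip{K^v}{M(x)K^v}\big)d\xi
\]
satisfies $E(0)=0$ and
\[
E'+|K^u(x,0)|^2\le C(1+|\Omega_s|)(1+E)+2|\Omega_s|\,|K^v(x,x)| .
\]
Since $\Theta(a)\le1$, Gronwall's inequality gives $E\le C$. It also gives $\int_0^a|K^u(x,0)|^2dx\le C$, and hence $\int_0^a|K^v(x,0)|^2dx\le C$.

Now apply (\ref{identity}) to $K^v$ with $J=\mathcal C$. The term at $\xi=x$ is $|\Omega(x)|^2$. The norm of $H[K](x,\cdot)$ in $L^2(0,x)$ is at most $C(1+|\Omega(x)|)$. Integrating over $(0,a)$ and using the bounds just obtained, we find
\[
\int_0^a|\Omega|^2dx\le C+C\int_0^a|\Omega|\,dx .
\]
Young's inequality completes the proof.
\end{proof}

\subsection{Construction of a Lipschitz kernel}
We need two linear transport problems, one on the triangle and one on the square:
\begin{align}
M(x)Y_x-Y_\xi\Lambda(\xi)&=f\ \text{ in }\T,&Y&=g\ \text{ on }\{\xi=x\},\label{P1}\\
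M(x)Y_x+Y_\xi M(\xi)&=f\ \text{ in }[0,1]^2,&Y&=g\ \text{ on }\{\xi=0\}\cup\{x=0\}.\label{P2}
\end{align}
For a function $f$, let $s_f(a)$ and $\ell_f(a)$ be its supremum norm and its Lipschitz constant on the part of its domain where $\max\{x,\xi\}\le a$.

\begin{lemma}\label{lem-transport}
Let $p\in\mathcal P_B$. For Lipschitz $f$ and $g$, each of (\ref{P1}) and (\ref{P2}) has a unique Lipschitz solution, and
\begin{equation}\label{lipest}
\ell_Y(a)\le C\Big(\ell_g(a)+s_f(a)+\int_0^a\ell_f(y)\,dy\Big).
\end{equation}
Moreover, let $Y$ be any Lipschitz solution with $f\in L^\infty$, and suppose that $|f|\le\rho(\max\{x,\xi\})$ almost everywhere on the set where $\max\{x,\xi\}\le a$. Then
\begin{equation}\label{supest}
s_Y(a)\le C\Big(s_g(a)+\int_0^a\rho(y)\,dy\Big).
\end{equation}
\end{lemma}

\begin{proof}
The entries decouple. Put $\phi_i(x)=\int_0^x1/\mu_i$ and $\psi_j(x)=\int_0^x1/\lambda_j$. For the entry $(i,j)$ of (\ref{P2}), the backward characteristic from $(x,\xi)$ and its exit time are
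\[
\eta(\tau)=\big(\phi_i^{-1}(\phi_i(x)-\tau),\ \phi_j^{-1}(\phi_j(\xi)-\tau)\big),\qquad\tau_*=\min\{\phi_i(x),\phi_j(\xi)\}.
\]
For (\ref{P1}) they are
\[
\eta(\tau)=\big(\phi_i^{-1}(\phi_i(x)-\tau),\ \psi_j^{-1}(\psi_j(\xi)+\tau)\big),\qquad\tau_*=\phi_i(x)-\phi_i(y_*),
\]
where $y_*=(\phi_i+\psi_j)^{-1}(\phi_i(x)+\psi_j(\xi))$. In both cases the solution is
\begin{equation}\label{charformula}
Y_{ij}(x,\xi)=g_{ij}(\eta(\tau_*))+\int_0^{\tau_*}f_{ij}(\eta(\tau))\,d\tau .
\end{equation}
The maps $\eta$ and $\tau_*$ have Lipschitz constant at most $C$ in all their arguments. The larger coordinate of $\eta(\tau)$ decreases at rate at least $1/B$. Taking it as the variable of integration gives (\ref{supest}). If $f$ is only bounded, (\ref{charformula}) holds on almost every characteristic, which suffices because $Y$ is continuous.

For (\ref{lipest}), subtract (\ref{charformula}) at two points at distance $d$ whose coordinates are at most $a$. The boundary terms differ by at most $C\ell_g(a)d$. Up to the smaller exit time, the integrands differ by at most $C\ell_f(a-\tau/B)d$. The remaining part of the longer integral is at most $Cs_f(a)d$.
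\end{proof}

The next theorem is the main result of the paper.

\begin{theorem}\label{th-kernel}
For every $B\ge1$ there is a map $p\mapsto K_p$ from $\mathcal P_B$ to $W^{1,\infty}(\T)$ such that $K_p$ solves (\ref{k1})--(\ref{k3}), satisfies $\Theta(1)\le1$, and obeys
\begin{equation}\label{main}
\|K_p\|_{W^{1,\infty}(\T)}\le C,\qquad\|K_p-K_{\bar p}\|_\infty\le C\|p-\bar p\|\qquad\text{for all }p,\bar p\in\mathcal P_B .
\end{equation}
\end{theorem}

\begin{proof}
We use two parameters, $\delta\in(0,1]$ and $N\ge1$. They are fixed in Step 4, and until then $C$ does not depend on them.

\medskip\noindent\emph{Step 1: reflection.}
Let $\chi(r)=\max\{0,1-r/\delta\}$ for $r\ge0$. Extend an $m\times m$ matrix function $h$ from $\T$ to the square by
\begin{equation}\label{ext}
(\mathcal Eh)(x,\xi)=\big(1-\chi(\xi-x)\big)h(\xi,x)^\top+\chi(\xi-x)h(\xi,x),\qquad\xi>x,
\end{equation}
with $\mathcal Eh=h$ on $\T$. The same formula extends a function given on the side $\xi=0$ to the side $x=0$. Since $\chi(0)=1$, the extension of a continuous function is continuous across the diagonal, or at the corner. We also have
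\begin{equation}\label{extbound}
|(\mathcal Eh)(x,\xi)|\le|h(\xi,x)|\quad(\xi>x),\qquad\ell_{\mathcal Eh}(a)\le C\big(\ell_h(a)+s_h(a)/\delta\big).
\end{equation}

Let $H=(H^u,H^v)$ be Lipschitz on $\T$. Let $P$ solve (\ref{P1}) with $f=H^u$ and $g_{ij}=-\Sigma^{vu}_{ij}/(\mu_i+\lambda_j)$. On the side $\xi=0$ put
\[
b(x)=P(x,0)\Lambda(0)QM(0)^{-1}.
\]
Let $X$ solve (\ref{P2}) with $f=\mathcal EH^v$ and $g=\mathcal Eb$, and define $\mathcal SH=(P,X|_\T)$. This function satisfies (\ref{k2}), (\ref{k3}), and (\ref{k1}) with right-hand side $H$. Lemma~\ref{lem-transport} and (\ref{extbound}) give
\begin{align}
s_{\mathcal SH}(a)&\le C\Big(1+\int_0^a\rho\Big)\quad\text{if }|H(x,\xi)|\le\rho(x)\text{ on }\T_a,\label{S1}\\
s_{\mathcal SH-\mathcal S\bar H}(a)&\le C\int_0^as_{H-\bar H},\label{S2}\\
\ell_P(a)+\ell_X(a)&\le C_\delta\Big(1+s_H(a)+\int_0^a\ell_H\Big).\label{S3}
\end{align}

\medskip\noindent\emph{Step 2: a truncated problem.}
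Let $\Pi$ denote the nearest-point projection onto the ball of radius $N$, in matrices of the relevant size. Define $H_N[K]$ by (\ref{H}), with $\Omega K$ replaced by $[M(x),\Pi K^v(x,x)]\,\Pi K(x,\xi)$. Since $\Pi$ is bounded and $1$-Lipschitz, at every $a$ we have
\[
s_{H_N[K]}\le C_N(1+s_K),\qquad s_{H_N[K]-H_N[\bar K]}\le C_Ns_{K-\bar K},\qquad\ell_{H_N[K]}\le C_N(1+s_K+\ell_K).
\]
Consider the iteration
\begin{equation}\label{iteration}
K^{(0)}=0,\qquad K^{(j+1)}=\mathcal SH_N[K^{(j)}].
\end{equation}
By (\ref{S1}) and (\ref{S2}), $s_{K^{(j+1)}-K^{(j)}}(a)\le C_N^{j+1}a^j/j!$. The iterates are therefore uniformly bounded and converge uniformly. By (\ref{S3}),
\[
\ell_{K^{(j+1)}}(a)\le C_{\delta,N}\Big(1+\int_0^a\ell_{K^{(j)}}\Big),
\]
so $\ell_{K^{(j)}}(a)\le C_{\delta,N}\exp(C_{\delta,N}a)$ by induction. The limit $K$ is Lipschitz, and (\ref{S2}) gives $K=\mathcal SH_N[K]$. From now on $P,b,X$ are the functions of Step 1 for $H=H_N[K]$. The Lipschitz constants of $P$ on $\T$ and of $X$ on the square are at most $C_{\delta,N}$.

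\medskip\noindent\emph{Step 3: bounds independent of $\delta$ and $N$.}
We claim that there is $C_*=C_*(B,n,m)\ge1$ such that, for every $a\in[0,1]$,
\begin{equation}\label{boot}
s_K(a)\le N\ \text{ and }\ \Theta(a)\le1\qquad\Longrightarrow\qquad s_K(a)\le C_*\ \text{ and }\ \Theta(a)\le C_*\sqrt\delta .
\end{equation}
Under the hypothesis the truncation is inactive on $\T_a$, so Lemma~\ref{lem-energy} applies and gives $\int_0^a|\Omega|\le C$. From (\ref{H}) and (\ref{S1}),
\[
s_K(y)\le C+C\int_0^y\big(1+|\Omega(x)|\big)\big(1+s_K(x)\big)dx,\qquad y\le a .
\]
Gronwall's inequality gives $s_K(a)\le C$. In particular $|b|\le C$ on $[0,a]$, and $h:=H[K]^v$ satisfies $|h|\le C$ on $\T_a$.

To bound $\Theta$, consider $Z(x,\xi)=X(x,\xi)-X(\xi,x)^\top$ on $\T_a$. Because $M$ is symmetric, the differential operator in (\ref{P2}) commutes with the operation $Y(x,\xi)\mapsto Y(\xi,x)^\top$. Hence (\ref{ext}) gives
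\[
M(x)Z_x+Z_\xi M(\xi)=f:=\chi(x-\xi)(h-h^\top),\qquad Z(x,0)=\chi(x)(b-b^\top).
\]
These data are bounded by $C$ and supported in layers of width $\delta$, so
\[
\iint_{\T_a}|f|^2+\int_0^a|Z(x,0)|^2dx\le C\delta .
\]
On the diagonal $Z$ is skew-symmetric and $[M,Z]$ is symmetric, so $\ip Z{[M,Z]}=0$ there. Identity (\ref{identity}) with $J=I$ and Gronwall's inequality give
\[
\int_0^x|Z(x,\xi)|^2d\xi\le C\delta,\qquad x\le a .
\]
Identity (\ref{identity}) with $J=\mathcal C$, integrated over $(0,a)$, then gives
\[
\int_0^a\big|[M(x),Z(x,x)]\big|^2dx\le C\delta .
\]
Since $\Omega^\top=-[M,X(x,x)^\top]$, we have $[M,Z(x,x)]=2\Omega_s$. Together with $s_K(a)\le C$, this yields $\Theta(a)\le C\delta+C\sqrt\delta$. The claim follows.

\medskip\noindent\emph{Step 4: removing the truncation.}
By (\ref{S1}) we may enlarge $C_*$ so that $s_K(0)\le C_*$ for all $\delta$ and $N$. Choose
\[
N=C_*+1,\qquad\delta=(2C_*)^{-2}.
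\]
These values are the same for all $p\in\mathcal P_B$. The functions $s_K$ and $\Theta$ are continuous. The set of $a\in[0,1]$ that satisfy the hypothesis of (\ref{boot}) contains $0$ and is closed. It is also relatively open, because the conclusion of (\ref{boot}) improves both inequalities strictly. It is therefore $[0,1]$.

Thus $K_p:=K$ solves (\ref{k1})--(\ref{k3}) on $\T$ and satisfies $\Theta(1)\le1/2$. Step 2 gives the first bound in (\ref{main}).

\medskip\noindent\emph{Step 5: dependence on the plant.}
Mark the objects that belong to $\bar p$ with a bar, and put $d=\|p-\bar p\|$. The difference $X-\bar X$ solves (\ref{P2}) for the speeds of $p$, with boundary data $\mathcal E(b-\bar b)$ and source
\[
\mathcal E(h-\bar h)-(M-\bar M)(x)\bar X_x-\bar X_\xi(M-\bar M)(\xi).
\]
The difference $P-\bar P$ solves (\ref{P1}) with an analogous source. The kernels and the derivatives of $\bar P,\bar X$ are bounded by $C$. Both sources are therefore bounded by $C\big(d+s_{K-\bar K}(\max\{x,\xi\})\big)$. The diagonal data of $P-\bar P$ are bounded by $Cd$, and $s_{b-\bar b}\le C(d+s_{P-\bar P})$. Applying (\ref{supest}) first to $P-\bar P$ and then to $X-\bar X$, we obtain
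\[
s_{K-\bar K}(a)\le Cd+C\int_0^as_{K-\bar K}.
\]
Gronwall's inequality gives the second bound in (\ref{main}).
\end{proof}

\subsection{DeepONet approximation of the hyperbolic gain operator}\label{sec-approx}
For the fixed bound $B$, define the gain operator on $\mathcal P_B$ by
\[
\mathcal K_1(p)(\xi)=K_p(1,\xi).
\]
We use the theorem of Chen and Chen \cite[Theorem 5]{CC}; see also \cite{Lu}. It states that if $E_1,E_2$ are compact subsets of Euclidean spaces, then every continuous map from a compact subset of $C(E_1)$ to $C(E_2)$ is a uniform limit of DeepONets.

\begin{theorem}\label{th-approx}
For every $B\ge1$ and $\epsilon>0$ there is a DeepONet $\hat{\mathcal K}_1$ such that
\[
|\mathcal K_1(p)(\xi)-\hat{\mathcal K}_1(p)(\xi)|<\epsilon\qquad\text{for all }p\in\mathcal P_B,\ \xi\in[0,1].
\]
\end{theorem}

\begin{proof}
Regard the entries of $p$ as one continuous function on a finite disjoint union of intervals, triangles and points. Since $\mathcal P_B$ is compact for $\|\cdot\|$, the weaker supremum norm defines the same topology on it. By Theorem~\ref{th-kernel}, $\mathcal K_1$ is continuous with values in $C([0,1])$. Apply the cited theorem to each entry of the gain.
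\end{proof}

\subsection{Stabilization with exact and learned gains}
We first record that the closed loop is well posed for any square integrable gain.

\begin{lemma}\label{lem-wp}
Let $p\in\mathcal R_B$ and $k\in L^2(0,1)^{m\times(n+m)}$. The restriction $\mathcal A_k$ of $\mathcal A$ to
\[
\Big\{z\in H^1:\ u(0)=Qv(0),\ v(1)=\int_0^1kz\Big\}
\]
generates a $C_0$-semigroup on $L^2$, of norm at most $C\exp\big(C(1+\|k\|_{L^2}^2)t\big)$.
\end{lemma}

\begin{proof}
Choose $\theta=\theta(B)\in(0,1]$ with $\theta Q^\top\Lambda(0)Q\le M(0)$, and use the equivalent norm $\|z\|_\theta^2=\theta\|u\|_{L^2}^2+\|v\|_{L^2}^2$. Integration by parts gives
\[
2\ip{\mathcal A_kz}z_\theta\le C|v(1)|^2+C\|z\|_\theta^2\le C(1+\|k\|_{L^2}^2)\|z\|_\theta^2 .
\]
The map $z\mapsto\big(sz-\mathcal Az,\ u(0)-Qv(0),\ v(1)-\int_0^1kz\big)$ from $H^1$ to $L^2\times\R^{n+m}$ is therefore injective for large $s$. It is a compact perturbation of the isomorphism $z\mapsto(-Az',z(0))$, so it is also onto. The Lumer--Phillips theorem applies, density of the domain being automatic in a Hilbert space \cite[Section 1.4]{Pazy}.
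\end{proof}

\begin{theorem}\label{th-stab}
Let $p\in\mathcal P_B$, $K_1=\mathcal K_1(p)$ and $0<\epsilon\le1$. If $\|\hat K_1-K_1\|_{L^2}\le\epsilon$, then the solutions of (\ref{plant})--(\ref{plantbc}) under the feedback $U(t)=\int_0^1\hat K_1(\xi)z(\xi,t)\,d\xi$ satisfy
\begin{equation}\label{decay}
\|z(\cdot,t)\|_{L^2}\le C_1\e^{C_1t}\,\epsilon^{\,t/T-1}\,\|z(\cdot,0)\|_{L^2},\qquad t\ge0,
\end{equation}
where $C_1=C_1(B,n,m)$ and $T$ is given by (\ref{time}). In particular:
\begin{itemize}
\item[(i)] With the exact gain, every solution vanishes for $t\ge T$.
\item[(ii)] For any $\gamma>0$, a DeepONet from Theorem~\ref{th-approx} with accuracy $\epsilon\le\epsilon^*:=\e^{-2B(\gamma+C_1)}$ stabilizes every plant in $\mathcal P_B$ with decay rate $\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
By density it suffices to treat initial data in the domain of the generator. The map $z\mapsto(u,\beta)$ is a Volterra transformation of the second kind with kernel bounded by $C$, so its inverse has the same form. By (\ref{target}),
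\[
u_t=-\Lambda u_x+r,\qquad\beta_t=M\beta_x+W\beta,\qquad u(0,t)=Q\beta(0,t),\qquad|\beta(1,t)|\le\epsilon\|z\|_{L^2},
\]
where $|W|\le C$ and
\[
|r(x)|\le C\big(|u(x)|+|\beta(x)|\big)+C\int_0^x\big(|u|+|\beta|\big)d\xi .
\]
Put $\phi(x)=\int_0^x1/\mu_*$ and $\psi(x)=\int_0^x1/\lambda_*$. Then $\phi'M\ge I$, $\psi'\Lambda\ge I$ and $\phi(1)+\psi(1)=T$. For $c\ge0$, and $\theta$ as in Lemma~\ref{lem-wp}, define
\[
V=\theta\int_0^1\e^{-2c\psi}|u|^2dx+\int_0^1\e^{2c\phi}|\beta|^2dx .
\]
All constants below are independent of $c$. We have
\begin{equation}\label{equiv}
C^{-1}\e^{-2c\psi(1)}\|z\|_{L^2}^2\le V\le C\e^{2c\phi(1)}\|z\|_{L^2}^2 .
\end{equation}
For $\xi\le x$ the weights satisfy $\e^{-c\psi(x)}\le\e^{-c\psi(\xi)}\le\e^{c\phi(\xi)}$. Hence $\int_0^1\e^{-2c\psi}|r|^2dx\le CV$.

Differentiate $V$ and integrate by parts. The terms at $x=0$ have a nonpositive sum by the choice of $\theta$, and the term in $u(1,t)$ is nonpositive. Therefore
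\[
\dot V\le(C-2c)V+C\e^{2c\phi(1)}\epsilon^2\|z\|_{L^2}^2\le\big(C-2c+C\epsilon^2\e^{2cT}\big)V .
\]
Choose $c=T^{-1}\ln(1/\epsilon)$. Then $\dot V\le(C-2c)V$, and (\ref{equiv}) gives (\ref{decay}).

For the exact gain, (\ref{decay}) holds for every $\epsilon$. Letting $\epsilon\to0$ gives $z(\cdot,t)=0$ for $t>T$, and for $t=T$ by continuity. Statement (ii) follows from $T\le2B$.
\end{proof}

\section{Symmetric hyperbolic systems}\label{sec-sym}
We now let $\Lambda$ and $M$ in (\ref{plant}) be full symmetric matrices. The eigenvectors of a Lipschitz symmetric matrix need not admit a continuous choice, so this case cannot be brought to diagonal form. We reach it by approximation, using the fact that Lemma~\ref{lem-energy} does not involve eigenvectors.

\begin{theorem}\label{th-sym}
Let $\Lambda$ and $M$ be Lipschitz, symmetric and positive definite on $[0,1]$. Let $\Sigma$ and $F$ be bounded and measurable, and let $Q$ be any $n\times m$ matrix. There is a gain $k\in L^2(0,1)^{m\times(n+m)}$ such that, under the feedback $U(t)=\int_0^1k(\xi)z(\xi,t)\,d\xi$, every $L^2$ solution of (\ref{plant})--(\ref{plantbc}) vanishes for $t\ge T$. If $p\in\mathcal R_B$, then $\|k\|_{L^2}\le C$.
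\end{theorem}

\begin{proof}
Fix $B$ with $p\in\mathcal R_B$. Let $\Lambda_j,M_j$ be the Bernstein polynomials of $\Lambda,M$. They are symmetric, converge uniformly, and keep the bounds on the eigenvalues and on the $W^{1,\infty}$ norm. Choose Lipschitz $\Sigma_j,F_j$, bounded by $B$, that converge almost everywhere to $\Sigma,F$. The resulting plants $p_j$ lie in $\mathcal R_B$, and $T(p_j)\to T$.

By Rellich's theorem \cite[Section II.6]{Kato}, a real symmetric matrix that is analytic in one real variable is diagonalized by an analytic orthogonal matrix. Fix $j$, and let $O=\operatorname{diag}(O_1,O_2)$ diagonalize $A_j$ in this way. In the variable $\tilde z=O^\top z$ the plant has coefficients
\[
\tilde A=O^\top A_jO,\quad\tilde\Sigma=O^\top\Sigma_jO+\tilde AO^\top O',\quad\tilde F=O(x)^\top F_j(x,y)O(y),\quad\tilde Q=O_1(0)^\top QO_2(0).
\]
It belongs to $\mathcal P_{B_j}$ for some $B_j$, which may be very large. Let $\tilde K$ be its kernel from Theorem~\ref{th-kernel}, and put
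\[
K(x,\xi)=O_2(x)\tilde K(x,\xi)O(\xi)^\top .
\]
Then $K$ solves (\ref{k1})--(\ref{k3}) for $p_j$, with $\Omega=O_2\tilde\Omega O_2^\top$. Indeed, (\ref{k2}) and (\ref{k3}) follow by substitution. For (\ref{k1}) we have
\[
M_jK_x+(KA_j)_\xi=O_2(x)\Big(\tilde M\tilde K_x+(\tilde K\tilde A)_\xi+(\tilde MO_2^\top O_2')(x)\tilde K-\tilde K(\tilde AO^\top O')(\xi)\Big)O(\xi)^\top,
\]
and the last two terms in the bracket cancel the derivatives of $O$ in $\tilde K\tilde\Sigma-\tilde\Sigma^{vv}\tilde K$.

Orthogonal conjugation does not change $\Theta$, so $K$ satisfies $\Theta(1)\le1$. We apply Lemma~\ref{lem-energy} in the original variables, where the bound is $B$. It shows that $k_j=K(1,\cdot)$ has $L^2$ norm at most $C$, independently of $j$. Let $\mathcal A_j$ be the closed-loop generator for $p_j$ and $k_j$. By Theorem~\ref{th-stab}(i), $\e^{t\mathcal A_j}=0$ for $t\ge T(p_j)$.

Pass to a subsequence along which $k_j$ converges weakly in $L^2$ to some $k$. By Lemma~\ref{lem-wp}, the semigroups of all $\mathcal A_j$ and of $\mathcal A_k$ have a common bound $C\e^{\omega t}$. Fix $s>\omega$ and $f\in L^2$. The functions $z_j=(s-\mathcal A_j)^{-1}f$ are bounded in $L^2$, and then in $H^1$ by the equation they solve. Every subsequence has a further subsequence that converges weakly in $H^1$ and uniformly. We can pass to the limit in the equation and in both boundary conditions, so the limit is $(s-\mathcal A_k)^{-1}f$.

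The resolvents thus converge strongly. By the Trotter--Kato theorem \cite[Section 3.4]{Pazy}, so do the semigroups. Hence $\e^{t\mathcal A_k}=0$ for $t>T$, and for $t=T$ by continuity.
\end{proof}

No smaller time that depends only on the eigenvalues of $\Lambda(x)$ and $M(x)$ is possible in Theorem~\ref{th-sym}. To see this, take the diagonal matrices of sorted eigenvalues, which are Lipschitz, and put $\Sigma=F=0$. Let $Q$ have a single nonzero entry, which feeds the slowest component of $v$ into the slowest component of $u$. Initial data in that component of $v$ near $x=1$ then stay in the domain until a time arbitrarily close to $T$, whatever the control. For an individual plant, a shorter time may be possible.

\section{Coupled reaction-advection-diffusion systems}\label{sec-par}
The last plant has state $y\in\R^m$ and reads
\begin{equation}\label{parplant}
y_t=\mathcal Gy:=D(x)y_{xx}+\Phi(x)y_x+R(x)y,\qquad y(0,t)=0,\qquad y(1,t)=U(t).
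\end{equation}
Let $\mathcal Q_B$ be the set of $(D,\Phi,R)$ such that $D$ is diagonal with entries at least $1/B$, and $\|D\|_{W^{2,\infty}}$, $\|\Phi\|_{W^{1,\infty}}$, $\|R\|_{W^{1,\infty}}$ are at most $B$. We give it the norm of $C^1\times C^0\times C^0$, for which it is compact. Put $M=D^{1/2}$. Functions may take complex values in this section, and $\ip\cdot\cdot$ is the $L^2$ inner product.

\subsection{Backstepping design and kernel bounds for parabolic systems}
For a kernel $K^+$, a matrix function $W$ and a number $c\ge0$, the transformation and the target equation are
\begin{equation}\label{partarget}
w=\mathcal V_+y:=y-\int_0^xK^+(x,\xi)y(\xi)\,d\xi,\qquad w_t=\mathcal B^2w-cw,\qquad\mathcal B=M\partial_x+W .
\end{equation}
The matrix $W$ will depend on $c$. The point of part (ii) below is that it cannot offset the damping $-cw$.

\begin{theorem}\label{th-par}
For every $B\ge1$ there is $c_0=c_0(B,m)\ge0$ with the following property. For each $c\ge0$ one can assign to every plant in $\mathcal Q_B$ functions $K^+$ and $W$ such that:
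\begin{itemize}
\item[(i)] $\mathcal V_+$ is a bijection of $\{y\in H^2:y(0)=0\}$, and $\mathcal V_+\mathcal G=(\mathcal B^2-c)\mathcal V_+$ on this space;
\item[(ii)] $\operatorname{Re}\ip{\mathcal B^2w}w\le c_0\|w\|_{L^2}^2$ for all $w\in H^2\cap H_0^1$;
\item[(iii)] $K^+$ and $W$ are bounded in $W^{1,\infty}$, and the map $(D,\Phi,R)\mapsto K^+\in C(\T)$ is Lipschitz, with constants that depend only on $B,m,c$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\Gamma=(\Phi-MM')M^{-1}$ and
\[
\mathcal Nr=\Gamma r+(R+cI)\int_0^xM^{-1}r,\qquad\mathcal D_1r=Mr'+\mathcal Nr,\qquad\mathcal D_2q=Mq' .
\]
Then $\mathcal D_1\mathcal D_2y=(\mathcal G+c)y$ for all $y\in H^2$ with $y(0)=0$. Consider the auxiliary hyperbolic plant with $n=m$, $\Lambda=M$, $Q=-I$ and
\[
\mathcal A(u,v)=\big(-Mu'+\tfrac12\mathcal N(v-u),\ Mv'+\tfrac12\mathcal N(v-u)\big).
\]
It lies in $\mathcal P_{B'}$ for some $B'=B'(B,m,c)$, and it is a Lipschitz function of $(D,\Phi,R)$. Let $K$ be its kernel from Theorem~\ref{th-kernel}, and let $W=\Gamma/2+\Omega$ as in (\ref{Omega}). Put $K^\pm=K^v\pm K^u$, and define $\mathcal V_-$ from $K^-$ as in (\ref{partarget}). Statement (iii) follows from (\ref{main}).

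\emph{Proof of (i).} Write $u=q-r$ and $v=q+r$. In these variables $\mathcal A$ sends $(q,r)$ to $(\mathcal D_1r,\mathcal D_2q)$. The boundary condition at $x=0$ becomes $q(0)=0$, and $\mathcal Vz=\mathcal V_+q+\mathcal V_-r$. Taking first $q=0$ and then $r=0$ in (\ref{intertwine}), we get
\begin{equation}\label{split}
\mathcal V_+\mathcal D_1r=\mathcal B\mathcal V_-r\quad(r\in H^1),\qquad\mathcal V_-\mathcal D_2q=\mathcal B\mathcal V_+q\quad(q\in H^1,\ q(0)=0).
\end{equation}
The operators $\mathcal V_\pm$ are invertible on $L^2$. Their integral parts map $L^2$ into $H^1$, so they are also bijections of $H^1$, and they preserve the value at $0$. The second identity in (\ref{split}) then shows that, for $y\in H^1$ with $y(0)=0$, we have $y\in H^2$ if and only if $\mathcal V_+y\in H^2$. For such $y$,
\[
\mathcal V_+(\mathcal G+c)y=\mathcal V_+\mathcal D_1\mathcal D_2y=\mathcal B\mathcal V_-\mathcal D_2y=\mathcal B^2\mathcal V_+y .
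\]

\emph{Proof of (ii).} Split $\mathcal B=\mathcal B_0+S$, where
\[
\mathcal B_0=M\partial_x+\tfrac12M'+(\Omega-\Omega_s),\qquad S=\tfrac12(\Gamma-M')+\Omega_s .
\]
The operator $\mathcal B_0$ is formally skew-adjoint. Since $\Theta(1)\le1$ and $\Gamma$ does not depend on $c$, we have $\|S\|_{L^2}\le C_0$ with $C_0=C_0(B,m)$. For $w\in H^2\cap H^1_0$, integration by parts gives
\[
\operatorname{Re}\ip{\mathcal B^2w}w=\operatorname{Re}\ip{\mathcal B_0w+Sw}{-\mathcal B_0w+S^\top w}\le-\tfrac12\|\mathcal B_0w\|_{L^2}^2+3C_0^2\|w\|_\infty^2 .
\]
Also $(w^*Mw)'=2\operatorname{Re}(w^*\mathcal B_0w)$, so $\|w\|_\infty^2\le2\sqrt B\,\|w\|_{L^2}\|\mathcal B_0w\|_{L^2}$. Young's inequality gives (ii) with $c_0=18BC_0^4$.
\end{proof}

\subsection{DeepONet approximation and stabilization for parabolic systems}
Given a decay rate $\gamma>0$, take $c=c_0+\gamma+1$ and define the gain operator
\[
\mathcal K_1^+(D,\Phi,R)(\xi)=K^+(1,\xi).
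\]
By Theorem~\ref{th-par}(iii) and the argument of Section~\ref{sec-approx}, DeepONets approximate it to any accuracy, uniformly on $\mathcal Q_B\times[0,1]$.

\begin{theorem}\label{th-parstab}
For every $B\ge1$ and $\gamma>0$ there are $\epsilon^*>0$ and $C_2$, depending only on $B,m,\gamma$, with the following property. Let $(D,\Phi,R)\in\mathcal Q_B$ and $\|\hat K_1-\mathcal K_1^+(D,\Phi,R)\|_{L^2}\le\epsilon^*$. Then (\ref{parplant}) with the feedback $U(t)=\int_0^1\hat K_1(\xi)y(\xi,t)\,d\xi$ generates an analytic semigroup on $L^2$, and
\[
\|y(\cdot,t)\|_{L^2}\le C_2\e^{-\gamma t}\|y(\cdot,0)\|_{L^2}.
\]
In particular, one DeepONet gives this estimate for every plant in $\mathcal Q_B$.
\end{theorem}

\begin{proof}
Here $C$ depends on $B,m,\gamma$. Put $\mathcal L=\mathcal B^2-c+\gamma$. By Theorem~\ref{th-par}(i), the closed-loop operator plus $\gamma$ is conjugate under $\mathcal V_+$ to $\mathcal L$ with the boundary conditions
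\begin{equation}\label{parbc}
w(0)=0,\qquad w(1)=Gw:=\int_0^1\big(\hat K_1(\xi)-K^+(1,\xi)\big)(\mathcal V_+^{-1}w)(\xi)\,d\xi .
\end{equation}
The operators $\mathcal V_+$ and $\mathcal V_+^{-1}$ are bounded by $C$ on $L^2$, so $|Gw|\le C\epsilon^*\|w\|_{L^2}$.

Let $\mathcal L_0$ be $\mathcal L$ on $H^2\cap H^1_0$. Its principal part is $D\partial_x^2$, and its other coefficients are bounded by $C$. Integration by parts gives
\[
|\ip{\mathcal L_0w}w|\le C\|w\|_{H^1}^2,\qquad-\operatorname{Re}\ip{\mathcal L_0w}w\ge\tfrac1{2B}\|w'\|_{L^2}^2-C\|w\|_{L^2}^2 .
\]
Theorem~\ref{th-par}(ii) gives in addition $-\operatorname{Re}\ip{\mathcal L_0w}w\ge\|w\|_{L^2}^2$. The form of $-\mathcal L_0$ is therefore bounded and coercive on $H^1_0$, uniformly over $\mathcal Q_B$. By the Lax--Milgram theorem there is $\vartheta=\vartheta(B,m,\gamma)>0$ such that
\[
\|(s-\mathcal L_0)^{-1}\|\le\frac C{1+|s|}\qquad\text{for }|\arg s|\le\frac\pi2+\vartheta .
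\]
For such $s$ and $a\in\mathbb C^m$, the function
\[
\Psi(s)a=xa-(s-\mathcal L_0)^{-1}(s-\mathcal L)(xa)
\]
solves $(s-\mathcal L)w=0$ with $w(0)=0$ and $w(1)=a$. It satisfies $\|\Psi(s)a\|_{L^2}\le C|a|$ throughout the sector. The equation $(s-\mathcal L)w=f$ with the conditions (\ref{parbc}) is equivalent to
\[
w=(s-\mathcal L_0)^{-1}f+\Psi(s)Gw .
\]
Choose $\epsilon^*$ so that $\|\Psi(s)G\|\le1/2$. Then there is a unique solution, and $\|w\|_{L^2}\le C\|f\|_{L^2}/(1+|s|)$. An operator on a Hilbert space with this resolvent bound is densely defined and generates a bounded analytic semigroup \cite[Section 2.5]{Pazy}. The bound depends only on $C$ and $\vartheta$. Undoing the shift by $\gamma$ and the transformation $\mathcal V_+$ proves the theorem.
\end{proof}

\section{Conclusion}\label{sec-concl}
The jumps in the kernels of coupled systems, and the need to order the speeds, come from the choice of target system. Adding an almost skew-symmetric coupling to the target removes both, while keeping the classical settling time for ordered speeds. The gain-only approach of \cite{VK} therefore extends to the coupled classes $\mathcal P_B$ and $\mathcal Q_B$, with one network for each class and no partition of the domain or of the set of plants. The underlying energy estimate also gives finite-time stabilization of symmetric hyperbolic systems that have no regular diagonal form.

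Three questions remain. We have not shown that smoother coefficients give smoother kernels; a higher-order reflection in place of (\ref{ext}) is a natural tool for this. We do not know whether the gain in Theorem~\ref{th-sym} can be chosen continuous when the coefficients are smooth. Finally, the width $\delta$ of the layer is determined by conservative constants, and it would be useful for computations to know how large it can be taken.

\end{document}
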